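# A One-Third Law for Restoring Small-Signal Stability of Cyber-Attacked Smart Inverters Using Linearized DistFlow

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who rewrites the Volt-Var and Volt-Watt curves of some smart inverters can make feeder voltages oscillate. This work determines how large an attack the remaining inverters can counter. The attacker installs fixed, monotone, piecewise smooth curves of any slope, and holds a share $\phi$ of the real and reactive control range at every bus. On every balanced radial feeder under linearized DistFlow, the smallest loop gain that the healthy inverters can guarantee is exactly $\phi/(1-2\phi)$ for $\phi<1/2$. For $\phi<1/3$, constant set-points therefore restore an equilibrium that is locally exponentially stable for all time constants and bounded delays. For $\phi>1/3$, no defense with a given ramp limit can stop the oscillation of sufficiently fast attacked inverters. The sufficient condition extends to arbitrary placements, and to AC power flow with positive voltage sensitivities. On linearized feeders with $\phi<1/4$, global stability can be restored if $r/x$ is uniform or only one control function is attacked. A randomized policy that uses noiseless local voltage and a common clock then suppresses flicker almost surely. The constant $1/4$ cannot be raised above $4/13$.

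## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal A,\ \mathcal H$ | Attacked and healthy control channels; $m$ channels are healthy |
| $y_i\in[0,a_i]$ | Injection withheld by attacked channel $i$ |
| $w_j\in[0,h_j]$ | Set-point of healthy channel $j$ |
| $u$ | Squared voltages, measured from a reference point |
| $g_i,\ K$ | Tampered curve; diagonal matrix of the slopes $g_i'$ |
| $A,\ H$ | Voltage sensitivities to attacked and healthy channels |
| $\phi,\ \sigma,\ \chi,\ \gamma^*$ | Attacked share, cover ratio, asymmetry bound, residual gain |

Vector and matrix inequalities are entrywise. The spectral radius is $\rho$, and $\|\cdot\|$ is the maximum norm.

## 1 Introduction

### 1.1 Motivation

The droop curves of smart inverters can be changed remotely [2], and curves that are too steep cause voltage oscillations. Saha et al. [1] derived a slope limit and a local policy that flattens an inverter's curves when it measures flicker. In their last experiment one inverter is attacked and stops cooperating, yet the other four end the oscillation. A slope limit cannot explain this outcome, because the attacked inverter continues to violate it. The experiment raises a planning question: how much healthy capacity is needed to restore stability, whatever curves the attacker chooses?

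### 1.2 Related Literature

Stability criteria for droop control restrict the slopes or step sizes of all participating inverters [1, 3, 4, 5]. The adaptive schemes of [1, 6] meet such criteria by retuning the inverters that violate them. An attacked inverter cannot be retuned.

The closest works use the healthy inverters to move the operating point. Roberts et al. [7] trained a reinforcement learning agent against attackers holding 15% to 50% of the inverter capacity at each node, and found that it preferred translating curves to changing slopes. Arnold et al. [8] accelerated the training, assuming that enough healthy capacity is present. The model-free adaptive law of [9] has a convergence analysis, but the existence of a stabilizing offset is one of its hypotheses (Assumptions 4 and 6 there). Other security studies treat steady-state damage [10] or certify voltage bounds under attack [11]. None of these works gives an attacked share that can be stabilized for every choice of curves.

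Several classical ideas are used below. The fixed point arguments rest on Tarski [12] and Topkis [13]. The optimization of a quadratic form in Theorem 3 is modeled on Bang's solution of the plank problem [14]. Its volume estimate follows the Alexandrov–Bakelman–Pucci contact set method [15]. Slope tests for positive feedback and envelope bounds for negative feedback come from monotone systems theory [16]. Redrawing an action until a test is passed is familiar from learning in games [17].

### 1.3 Contribution

This work settles the existence question for the per-bus attack model of [7], on balanced radial feeders under linearized DistFlow with rectangular operating ranges. The threshold for delay-independent local stability is one third, regardless of topology, size, loading and $r/x$ ratios. An exact threshold is also found when a single bus is attacked, as in [1].

The defense is constructed from a *mirror* system, in which the healthy inverters overcompensate each movement of the attacked ones. This reverses the sign of the feedback. A bounded positive feedback system generically has an equilibrium with loop gain below one. If the overcompensation factor is at least two, freezing the healthy set-points there leaves the true system with loop gain below one as well. A matching attack makes the tampered inverters take turns, so that every choice of set-points leaves one of them on a steep segment.

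With more healthy capacity, a refined construction gives global convergence at a rate independent of the tampered slopes. The successful set-points then fill a guaranteed fraction of the available range, so they can be found without a model.

### 1.4 Paper Organization

Section 2 gives the network equations, and Section 3 the inverter and attack models. Section 4 proves the thresholds and derives the local policy. Section 5 works through three cases, and Section 6 discusses the limits of the results.

## 2 Linearized Branch Flow Equations

Consider a balanced radial feeder with constant loads. The substation, bus 0, has fixed voltage and one outgoing line. Bus $k\ne0$ is joined to its parent $\pi(k)$ by line $k$, with $r_k,x_k>0$. Let $\mathcal T_k$ be the subtree rooted at $k$, and $\mathcal P_k$ the set of lines between 0 and $k$.

Measure squared voltages $u_k$ and injections $p_k,q_k$ from a reference operating point. The DistFlow equations without losses [18] are

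$$u_0=0,\qquad u_k-u_{\pi(k)}=2r_k\sum_{l\in\mathcal T_k}p_l+2x_k\sum_{l\in\mathcal T_k}q_l. \tag{1}$$

Equivalently, $u=Rp+Xq$, where

$$R_{kl}=2\sum_{e\in\mathcal P_k\cap\mathcal P_l}r_e,\qquad X_{kl}=2\sum_{e\in\mathcal P_k\cap\mathcal P_l}x_e. \tag{2}$$

Both matrices are symmetric and positive semidefinite, with positive entries.

## 3 Smart Inverter Models

### 3.1 Overview of the defense design problem

A *channel* is the real or the reactive output of one inverter. These are the two *types* of channel. For an attacked channel $i\in\mathcal A$, let $y_i\in[0,a_i]$ be the amount by which its injection lies below its maximum. For a healthy channel $j\in\mathcal H$, let $w_j\in[0,h_j]$ be the amount by which its injection exceeds its minimum. All $a_i$ and $h_j$ are positive.

The ranges of a healthy inverter must form a rectangle inside its capability region. For the sufficient conditions, the ranges of an attacked inverter need only contain its outputs, so the Volt-Watt priority curves of [1] are covered. For the converses, the attacker can use its full ranges.

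Write $u_i$ for the squared voltage at the bus of channel $i$. From now on, the vector $u$ is indexed by $\mathcal A$. With reference point $w=0$, $y=0$, the linearized model is

$$u=Hw-Ay, \tag{3}$$

where each column of $H$ and $A$ is taken from $R$ or $X$ according to its type.

The attacker chooses curves, and the defender then chooses constant set-points $w\in[0,h]$.

### 3.2 Inverter modeling assumptions

The following assumptions hold throughout.

**A1.** An *attack* is a family of curves $g_i:\mathbb R\to[0,a_i]$, fixed in time. Each is nondecreasing, Lipschitz, and $C^1$ outside finitely many corners. Thus injection decreases with voltage, as in [1], but no slope limit is imposed. Write $g(u)=(g_i(u_i))_{i\in\mathcal A}$.

**A2.** The attacked channels obey

$$T_i\dot y_i(t)=g_i(\hat u_i(t))-y_i(t),\qquad T_i>0. \tag{4}$$

The measurement $\hat u_i$ is any measurable signal such that $\hat u_i(t)$ lies between the infimum and supremum of $u_i$ on $[t-d,t]$, where $d<\infty$. This includes varying delays, moving averages and asynchronous sampling.

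**A3.** The voltages $u=U(w,y)$ are a $C^1$ function of the net bus injections near $[0,h]\times[0,a]$. On this box, $H=\partial U/\partial w$ and $A=-\partial U/\partial y$ have positive entries.

The linear model (3) satisfies A3. So does exact AC power flow, over any range in which its voltage sensitivities are positive.

The inverters are called *sampled* if all $T_i$ equal $T$ and $\hat u(t)=u(n\Delta)$ for $n\Delta\le t<(n+1)\Delta$. With superscripts denoting values at the sampling times, (4) becomes

$$y^{n+1}=e^{-\Delta/T}y^n+(1-e^{-\Delta/T})\,g(u^n). \tag{5}$$

### 3.3 Definitions

An *equilibrium* for $w$ is a solution of $y=g(U(w,y))$. It is *regular* if no $u_i$ is a corner of $g_i$. Its *loop gain* is then $\rho(AK)$, where $K=\operatorname{diag}(g_i'(u_i))$. The *residual gain* is

$$\gamma^*=\sup_{\text{attacks}}\ \inf\ \rho(AK), \tag{6}$$

where the infimum runs over all $w\in[0,h]$ and their regular equilibria.

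Letting the healthy inverters run droop curves would not lower the loop gain. The enlarged loop matrix would be nonnegative and would contain $AK$ as a principal submatrix.

The *cover ratio* $\sigma$ is the largest $s$ for which a constant matrix $B$ satisfies

$$B\ge0,\qquad Ba\le h,\qquad HB\ge sA\quad\text{on }[0,h]\times[0,a]. \tag{7}$$

Column $i$ of $B$ assigns healthy capacity to attacked channel $i$. For the model (3), finding $\sigma$ is a linear program.

The attacked *share* of a bus and type is the attacked range divided by the total range. The share is *uniform* if it has the same value $\phi$ wherever the total range is nonzero.

A number $\chi\ge1$ is an *asymmetry bound* if, after a change of the units of the individual $y_i$, some constant symmetric positive semidefinite matrix $S$ satisfies

$$A\le S\le\chi A\quad\text{on }[0,h]\times[0,a]. \tag{8}$$

Such a change of units affects neither $\sigma$ nor the loop gain.

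**Lemma 1.**

1. *If every share is at most $\phi$, then $\sigma\ge(1-\phi)/\phi$. Equality holds for the model (3) with uniform share $\phi$.*

*The remaining statements concern the model (3).*

2. *If all attacked channels are at one bus, then $\sigma=(Hh)_i/(Aa)_i$ for any $i\in\mathcal A$.*
3. *Partition the inverter buses into zones such that $R_{kl}\ge\omega R_{kk}$ and $X_{kl}\ge\omega X_{kk}$ whenever $k,l$ are in the same zone. If the attacked share of each zone and type is at most $\phi$, then $\sigma\ge\omega(1-\phi)/\phi$. This remains true if the healthy channels of each zone and type move in proportion, as a single channel.*
4. *One may take $\chi=1$ if all attacked channels have the same type or the same bus. In general one may take $\chi=\sqrt\kappa$, where $\kappa=\max_k(r_k/x_k)/\min_k(r_k/x_k)$.*

*Proof.* In the model (3), any solution of (7) satisfies $sAa\le HBa\le Hh$. This gives the upper bounds in 1 and 2.

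For 1, take $i$ and $j$ with the same bus and type, and let $B_{ji}$ be $h_j$ divided by the total attacked range of that bus and type. Set the other entries to zero. The corresponding columns of $H$ and $A$ coincide, so (7) holds with $s=(1-\phi)/\phi$.

For 2, all rows of $A$ are equal, as are all rows of $H$. Take $B_{ji}=h_jA_{ii}/(Aa)_i$.

For 3, define $B$ as in 1 with zones in place of buses. If $k,l$ lie in one zone and $o$ is any bus, the tree structure gives
$$X_{ol}\ge\min(X_{ok},X_{kl})\ge\omega X_{ok}.$$
The same holds for $R$, so only a factor $\omega$ is lost. This $B$ moves the healthy channels of each zone and type in proportion.

For 4, a single type makes $A$ symmetric and positive semidefinite. A single bus makes $A$ the all-ones matrix after a change of units. In general, define $S$ as in (2) with line weights $\sqrt{r_ex_e}$. Divide the real columns of $A$ by $\max_k\sqrt{r_k/x_k}$, and multiply the reactive columns by $\min_k\sqrt{r_k/x_k}$. Then (8) holds line by line with $\chi=\sqrt\kappa$. ∎

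The next lemma records the standard link between loop gain and stability.

**Lemma 2.** *A regular equilibrium with loop gain below 1 is locally exponentially stable for all time constants and measurements allowed by A2. For sampled inverters it is unstable if the loop gain exceeds $\coth(\Delta/2T)$. For sampled inverters with $\chi=1$, it is locally exponentially stable if the loop gain is below that value.*

*Proof.* Let $y^*$ be the equilibrium. If $\rho(KA)<1$, choose a vector $\zeta>0$ and $\theta<1$ with $KA\zeta<\theta\zeta$. Let $\varepsilon$ be small. If $|y-y^*|\le\varepsilon\zeta$ throughout $[t-d,t]$, then $|g(\hat u(t))-y^*|\le\theta\varepsilon\zeta$. By (4), each such box is invariant. After any fixed time $\tau>0$ it shrinks by the factor $\theta+(1-\theta)e^{-\tau/\max T_i}<1$. Repeating this every $d+\tau$ time units gives exponential stability.

The Jacobian of (5) is $e^{-\Delta/T}I-(1-e^{-\Delta/T})KA$. By the Perron–Frobenius theorem, it has an eigenvalue below $-1$ when $\rho(KA)>\coth(\Delta/2T)$. The unstable manifold lies in $[0,a]$, because (5) contracts the distance to that box. If $\chi=1$, the spectrum of $KA$ is real and nonnegative, which gives the last claim. ∎

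## 4 Stability Analysis

### 4.1 The residual gain

Fix $1<s<\sigma$. Multiplying an optimal solution of (7) by $s/\sigma$ gives a matrix $B$ with $HB\ge sA$ and $Ba\le(s/\sigma)h$. Let

$$\Xi=[0,(1-s/\sigma)h]$$

be the unused healthy range. For $\xi\in\Xi$ and $y\in[0,a]$, the set-point $\xi+By$ is feasible. Define

$$V(\xi,y)=U(\xi+By,\,y),\qquad M=\frac{\partial V}{\partial y}=HB-A\ge(s-1)A. \tag{9}$$

Unlike $U$, the map $V$ increases with $y$. The *mirror equation* is

$$y=g(V(\xi,y)). \tag{10}$$

Each solution is an equilibrium of the true system for the constant set-point $w=\xi+By$.

**Lemma 3.** *Let $\xi\mapsto y(\xi)$ be an order-preserving choice of solutions of (10). On each segment of $\Xi$ parallel to $h$, almost every $\xi$ gives a regular equilibrium with $\rho(MK)<1$.*

*Proof.* Write $\xi=\xi_0+\tau h$. Every entry of $u(\tau)=V(\xi,y(\xi))$ is strictly increasing, so only finitely many $\tau$ place some $u_i$ at a corner. The monotone function $y$ is differentiable at almost every $\tau$. At such a point, away from the corners,

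$$u'=Hh+My',\qquad y'=Ku'.$$

Since $y'\ge0$, it follows that $u'\ge Hh>0$ and $MKu'=u'-Hh<u'$. A nonnegative matrix that strictly decreases every entry of a positive vector has spectral radius below 1. ∎

Tarski's theorem [12] supplies such choices. It states that an order-preserving map $\Phi$ of a box into itself has the least fixed point $\inf\{y:\Phi(y)\le y\}$. By this formula, if $\Phi$ is order-preserving in a parameter, so is its least fixed point.

**Theorem 1.**

*(a) If $\sigma>1$, then $\gamma^*\le1/(\sigma-1)$. In particular, if $\sigma>2$, every attack admits constant set-points with an equilibrium that is locally exponentially stable for all time constants and delays in A2.*

*(b) Assume the model (3), with either a uniform share or a single attacked bus. For every $\gamma>0$ with $\sigma<1+1/\gamma$, there is a $C^1$ attack under which every equilibrium, for every $w$, has loop gain at least $\gamma$. Hence $\gamma^*=1/(\sigma-1)$ if $\sigma>1$, and $\gamma^*=\infty$ otherwise.*

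*Proof of (a).* Apply Lemma 3 to the least solution of (10). It gives a regular equilibrium with

$$(s-1)\rho(AK)\le\rho(MK)<1.$$

Let $s\uparrow\sigma$, and use Lemma 2 for the stability claim.

*Proof of (b).* Raise the origin of each $y_i$ slightly, and shrink all $a_i$ by a common factor close to 1. The hypotheses are preserved, and each curve may now take values slightly outside $[0,a_i]$. This leaves room to round its corners.

Let $g_i$ rise linearly from $0$ to $a_i$ across a closed *window* $W_i$ of length $A_{ii}a_i/\gamma$. Extend it to a nondecreasing $C^1$ curve that is still affine near $W_i$. If an equilibrium has $u_i\in W_i$ for some $i$, then

$$\rho(AK)\ge A_{ii}K_{ii}=\gamma.$$

Call channel $i$ *low* if $u_i$ is below $W_i$, in which case $y_i\le0$. Call it *high* if $u_i$ is above $W_i$, in which case $y_i\ge a_i$. An equilibrium is *quiet* if every attacked channel is low or high. It remains to place the windows so that no equilibrium is quiet.

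Say that a set of attacked channels *blocks* length $L\ge0$ at bus $k$ if the following holds for every closed interval $I$ of length $L$. The windows of the set can be placed so that, wherever the other windows lie, each quiet equilibrium has either

- $u_k$ below $I$ and the whole set low, or
- $u_k$ above $I$ and the whole set high.

Three rules apply.

*Rule 1.* Channel $i$ blocks length $A_{ii}a_i/\gamma$ at its own bus, by the choice $W_i=I$.

*Rule 2.* Lengths blocked at one bus by disjoint sets add. Indeed, place the two intervals end to end. A voltage lying in neither is below both or above both.

*Rule 3.* Let $\mathcal A_k$ and $\mathcal H_k$ be the channels in $\mathcal T_k$. Let $z_k^l$ be $2r_k$ or $2x_k$, according to the type of channel $l$, and put

$$\Lambda_k=\sum_{j\in\mathcal H_k}z_k^jh_j-\sum_{i\in\mathcal A_k}z_k^ia_i.$$

If $\mathcal A_k$ blocks $L\ge\Lambda_k$ at $k$, then it blocks $L-\Lambda_k$ at $\pi(k)$. Indeed, by (1), the difference $u_k-u_{\pi(k)}$ is at least $0$ when all of $\mathcal A_k$ is low, and at most $\Lambda_k$ when all of it is high.

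For a uniform share,

$$\Lambda_k=(\sigma-1)\sum_{i\in\mathcal A_k}z_k^ia_i\le\frac1\gamma\sum_{i\in\mathcal A_k}z_k^ia_i.$$

Apply the rules from the leaves toward the substation, ignoring subtrees without channels. Channel $i$ contributes $A_{ii}a_i/\gamma$ initially, and loses at most $z_k^ia_i/\gamma$ on each line $k$ of its path. Since $A_{ii}$ is the sum of $z_k^i$ along that path, no contribution becomes negative. Hence $\mathcal A$ blocks a nonnegative length at bus 0. Choosing $I$ to contain the fixed value $u_0=0$ excludes every quiet equilibrium.

For a single attacked bus, Rules 1 and 2 block $I=[0,(Aa)_i/\gamma]$ there. If all channels are low, then $u_i\ge0$. If all are high, then $u_i\le(\sigma-1)(Aa)_i\le(Aa)_i/\gamma$. Both alternatives contradict the blocking property. ∎

Substituting Lemma 1 and applying Lemma 2 gives the main result.

**Corollary 1 (one-third law).** *If every share is below $1/3$, the healthy inverters can restore delay-independent local stability after every attack. For the model (3) with uniform share $\phi<1/2$,*

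$$\gamma^*=\frac{\phi}{1-2\phi}. \tag{11}$$

*For the model (3) with uniform share $\phi>1/3$, some attack leaves every equilibrium unstable when the inverters are sampled with $\Delta/T$ large.*

*For the model (3) with uniform share, $\chi=1$, and sampled inverters with given $\Delta$ and $T$, the threshold share for local stability is*

$$\frac{1}{2+\tanh(\Delta/2T)}. \tag{12}$$

The value (12) increases from $1/3$ to $1/2$ as sampling becomes fast relative to the filter.

### 4.2 Time-varying defenses

Beyond the threshold, continually moving the set-points at a bounded rate does not help. The next theorem covers every defense with a given ramp limit, including a centralized one that knows the attack.

**Theorem 2.** *Assume the model (3), with a uniform share or a single attacked bus, and let $\sigma<2$. There are an attack and constants $\varepsilon_0,\eta_0>0$ with the following property. Let $w(t)\in[0,h]$ be any signal with Lipschitz constant $\ell$, and let the attacked inverters be sampled with*

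$$\eta:=\ell\Delta+e^{-\Delta/T}\le\eta_0.$$

*Then the solution starting at $y^0=a$ satisfies $(-1)^n(u_i^{n+1}-u_i^n)\ge\varepsilon_0$ for all $n\ge0$ and $i\in\mathcal A$.*

*Proof.* Take the attack of Theorem 1(b) with some $\gamma>1$, expressed in the original ranges $[0,a_i]$. Each equilibrium has some $u_i\in W_i$, and $g_i$ is affine near $W_i$. By compactness there is $c>0$ with the following property.

**(P)** If $w\in[0,h]$ and $\|u-U(w,g(u))\|\le c$, then some $g_i$ has slope $\gamma/A_{ii}$ throughout $[u_i-c,u_i+c]$.

Define

$$D^n=(-1)^n(u^{n+1}-u^n),\qquad E^0=a-g(u^0),\qquad E^{n+1}=(-1)^n\big(g(u^{n+1})-g(u^n)\big).$$

By (3) and (5),

$$D^n=AE^n+O(\eta),\qquad u^n-U(w^n,g(u^n))=\pm AE^n+O(\eta), \tag{13}$$

with constants depending only on the feeder and the attack. Hence there is $C$ such that both left sides have norm at most $C\varepsilon$ whenever $\|E^n\|<\varepsilon$ and $\eta\le\varepsilon$.

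Let $\underline A>0$ be the smallest entry of $A$. Choose an integer $N\ge1$ with $C\gamma^{-N}<\underline A/2$. Then choose $\varepsilon>0$ with $4NC\varepsilon\le c$, and finally take $\eta_0$ sufficiently small relative to $\varepsilon$.

The claim is that $E^n\ge0$ and $\|E^n\|\ge\varepsilon$ for all $n$. At any index where this holds, (13) gives

$$D_i^n\ge\underline A\varepsilon-O(\eta)\ge\tfrac34\underline A\varepsilon\quad\text{for all }i, \tag{14}$$

and therefore $E^{n+1}\ge0$. Also $E^0\ge0$. So if the claim first fails at $n$, then $E^n\ge0$ and $\|E^n\|<\varepsilon$. Let $i$ be the channel that (P) supplies at $u^n$.

Work backward from $k=n$. Suppose that $k\ge1$ and $|u_i^k-u_i^n|\le c/2$. Then (P), monotonicity of $g_i$, and (13) give

$$\gamma\min(D_i^{k-1},c/2)\le A_{ii}E_i^k\le D_i^k+O(\eta).$$

Whenever the right side is at most $2C\varepsilon\le c/2$, the minimum must be $D_i^{k-1}$. By induction, for $\max(n-N,0)\le k\le n$,

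$$D_i^k\le\gamma^{k-n}C\varepsilon+O(\eta),\qquad |u_i^k-u_i^n|\le2(n-k)C\varepsilon\le c/2.$$

If $n\ge N$, the first bound at $k=n-N$ contradicts (14). If $n<N$, then $A_{ii}E_i^0\le D_i^0+O(\eta)\le c/2$. But the second bound and (P) give

$$A_{ii}E_i^0\ge A_{ii}\big(g_i(u_i^0+c/2)-g_i(u_i^0)\big)=\gamma c/2,$$

which is again a contradiction. Thus (14) holds for all $n$. ∎

### 4.3 Global stability

A locally stable equilibrium may coexist with a large oscillation. Additional healthy capacity rules this out.

**Theorem 3.** *Let $\chi$ be an asymmetry bound, and suppose $1+2\chi<s<\sigma$. For every attack there is a compact set $\mathcal G\subset[0,h]$ with*

$$\frac{\operatorname{vol}\mathcal G}{\operatorname{vol}[0,h]}\ge\Big(1-\frac s\sigma\Big)^m \tag{15}$$

*such that each $w\in\mathcal G$ has a unique equilibrium $y^*$. If $w$ is held from time 0, every solution of (4) satisfies*

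$$\|y(t)-y^*\|\le Ce^{-\nu t}.$$

*The constants $C,\nu>0$ depend on the network, the ranges, $s$, $d$ and $\max T_i$, but not on the attack.*

By Lemma 1, the theorem applies when every share is below $1/(2+2\chi)$. For $\chi=1$ this is one quarter.

*Proof.* Use units in which (8) holds, and write $\|x\|_S=(x^TSx)^{1/2}$. Put $\lambda=(s-1)/\chi>2$. By (9), $M\ge\lambda S$, so

$$b(\xi,y)=V(\xi,y)-\lambda Sy$$

is order-preserving in both arguments.

*Step 1: selection of a mirror equilibrium.* Define

$$F_i(y_i)=\sup_t\Big\{ty_i-\int_0^tg_i\Big\},\qquad F(y)=\sum_iF_i(y_i).$$

The function $F$ is proper, convex and lower semicontinuous, and is infinite outside $[0,a]$. By conjugate duality, $y=g(u)$ if and only if $u\in\partial F(y)$. For $b\in\mathbb R^{\mathcal A}$, let

$$J_b(y)=F(y)-b^Ty-\tfrac\lambda2\|y\|_S^2.$$

Its minimizers form a nonempty compact set. Write $\wedge$ and $\vee$ for the entrywise minimum and maximum. Since $F$ is separable and $S$ has nonnegative entries,

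$$J_b(y\wedge y')+J_{b'}(y\vee y')\le J_b(y)+J_{b'}(y')\qquad\text{for }b\le b'.$$

So if $y$ minimizes $J_b$ and $y'$ minimizes $J_{b'}$, then $y\wedge y'$ minimizes $J_b$. The case $b=b'$ shows that $J_b$ has a least minimizer $\Psi(b)$. The general case shows that $\Psi$ is order-preserving.

By Tarski's theorem, the map $y\mapsto\Psi(b(\xi,y))$ has a least fixed point $y^*=y(\xi)$, which is order-preserving in $\xi$. Set $u^*=V(\xi,y^*)=b(\xi,y^*)+\lambda Sy^*$. Expanding the minimality of $y^*$ gives

$$F(y)-F(y^*)-(u^*)^T(y-y^*)\ge\tfrac\lambda2\|y-y^*\|_S^2\qquad\text{for all }y.$$

The right side is nonnegative, so $u^*\in\partial F(y^*)$. Thus $y^*$ solves (10), and Lemma 3 applies to this selection.

For $y=g(u)$, convexity gives $F(y)-F(y^*)\le u^T(y-y^*)$. Consequently,

$$(u-u^*)^T\big(g(u)-y^*\big)\ge\tfrac\lambda2\|g(u)-y^*\|_S^2\qquad\text{for all }u\in\mathbb R^{\mathcal A}. \tag{16}$$

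Define $\mathcal G$ as the set of all $w\in[0,h]$ having an equilibrium that satisfies (16).

*Step 2: convergence.* Fix $w\in\mathcal G$, and put $\theta=2/\lambda<1$. Substituting $u=u^*\pm Sx$ in (16) and using the Cauchy–Schwarz inequality gives

$$\|g(u^*\pm Sx)-y^*\|_S\le\theta\|x\|_S. \tag{17}$$

For a solution of (4), define the entrywise envelopes

$$\alpha(t)=\sup_{t'\ge t}\big(y(t')-y^*\big)_+,\qquad \beta(t)=\sup_{t'\ge t}\big(y^*-y(t')\big)_+.$$

Because $0\le A\le S$, the voltage lies between $u^*-S\alpha(t)$ and $u^*+S\beta(t)$ from time $t$ on. The measurement lies there from time $t+d$ on. With $T=\max T_i$, variation of constants in (4) gives

$$\alpha(t+d+\tau)\le e^{-\tau/T}\alpha(t)+g\big(u^*+S\beta(t)\big)-y^*,$$

$$\beta(t+d+\tau)\le e^{-\tau/T}\beta(t)+y^*-g\big(u^*-S\alpha(t)\big).$$

Choose $\tau$ with $\theta+e^{-\tau/T}<1$. The seminorm $\|\cdot\|_S$ is monotone on nonnegative vectors. By (17), the quantity $\max(\|\alpha\|_S,\|\beta\|_S)$ therefore shrinks by the factor $\theta+e^{-\tau/T}$ every $d+\tau$ time units. It starts at no more than $\|a\|_S$.

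Finally, $S_{ii}x_i^2\le\|x\|_S^2$ for $x\ge0$, and $S_{ii}>0$. This proves the exponential bound. Every equilibrium is a constant solution, so $y^*$ is unique.

*Step 3: volume.* The equilibrium pairs $(w,y^*)$ satisfying (16) form a compact set. By uniqueness, $\mathcal G$ is compact and $w\mapsto y^*(w)$ is continuous on it. Let $\mathcal G_0$ be the relatively open subset on which the equilibrium is regular and $\rho(MK)<1$. Define

$$\Gamma(w)=w-By^*(w).$$

The set $\Gamma(\mathcal G_0)$ is a countable union of compact sets, and hence measurable. By Step 1, Lemma 3 and Fubini's theorem, it contains almost every point of $\Xi$.

On $\mathcal G_0$, the inequality $M\ge A$ gives $\rho(KA)\le\rho(KM)<1$. By the implicit function theorem and continuity, $y^*(w)$ agrees locally on $\mathcal G_0$ with a $C^1$ map whose derivative is $(I+KA)^{-1}KH$. Therefore

$$\det D\Gamma=\det\big(I-B(I+KA)^{-1}KH\big)=\frac{\det(I-KM)}{\det(I+KA)}.$$

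Both determinants on the right are positive. Since $KM\ge KA\ge0$,

$$\log\det D\Gamma=-\sum_{k\ge1}\frac1k\operatorname{tr}\big[(KM)^k-(-KA)^k\big]\le0.$$

The area formula now gives $\operatorname{vol}\Xi\le\operatorname{vol}\Gamma(\mathcal G_0)\le\operatorname{vol}\mathcal G_0$, which proves (15). ∎

### 4.4 A local control policy

The bound (15) allows the set-points to be found without knowing the network or the curves. The following policy assumes noiseless voltage measurement, a common clock, and the ability to apply a small step to a healthy output. Fix a flicker threshold $\varepsilon>0$, and divide time into rounds whose lengths increase to infinity.

1. Each healthy channel draws $w_j$ independently and uniformly from $[0,h_j]$, and holds it.
2. Starting halfway through the first round of this draw, each healthy inverter records its *flicker*: the maximum minus the minimum of its own squared voltage.
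3. At the end of each round, an inverter whose flicker exceeds $\varepsilon$ raises an *alarm* by stepping its injection slightly downward.
4. Every healthy inverter that sees its voltage jump at that instant returns to step 1.

**Corollary 2.** *Assume the model (3) and $1+2\chi<s<\sigma$. For every attack, the policy almost surely raises only finitely many alarms, and the squared voltage at every healthy bus eventually stays in a band of width $\varepsilon$. There is a round $n_0$, independent of the attack, from which the expected number of further alarms is at most $(1-s/\sigma)^{-m}$.*

*Proof.* Attacked outputs are continuous, alarm steps have a common sign, and all entries of $R$ and $X$ are positive. Any alarm therefore causes a jump at every healthy bus, and all channels redraw together.

By the uniform rate in Theorem 3, there is $n_0$ such that a draw in $\mathcal G$ made after round $n_0$ causes no further alarm. The draws are independent, and each lies in $\mathcal G$ with probability at least $(1-s/\sigma)^m$. The number of further alarms is thus bounded by a geometric random variable with that success probability. For the final draw, the recorded flicker never exceeds $\varepsilon$. ∎

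If inverters in the same zone share a random sequence, Lemma 1(3) applies with $m$ at most twice the number of zones. The exponent then does not depend on the number of inverters.

## 5 Analytical Case Studies

### 5.1 One attacked bus

Suppose, as in the experiment of [1], that the inverter at one bus $k$ is attacked. Let $\bar p_l$ and $\bar q_l$ be the widths of the real and reactive ranges at bus $l$. In the linearized model, Lemma 1 gives $\chi=1$ and

$$\sigma=\frac{\sum_{l\ne k}\big(R_{kl}\bar p_l+X_{kl}\bar q_l\big)}{R_{kk}\bar p_k+X_{kk}\bar q_k}.$$

If $\sigma<2$, Theorem 2 provides an attack that defeats every defense with a given ramp limit. If $\sigma>2$, local stability can always be restored. If $\sigma>3$, global stability can always be restored. For five identical Volt-Var inverters, $\sigma>2$ means that the four healthy ones share, on average, more than half of the reactance between the substation and bus $k$.

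### 5.2 A common set-point is not enough

Consider $n$ identical laterals of unit sensitivity, in the limit of zero trunk impedance. Each carries an attacked reactive range $a$ and a healthy reactive range $h$. If all healthy inverters use the same set-point $w$, then $u_i=w-y_i$.

A ramp of slope $\gamma>1$ contains the equilibrium for an interval of $w$ of length $(1+1/\gamma)a$. Staggered ramps therefore cover $[0,h]$ whenever $h<2na$, that is, whenever $\phi>1/(2n+1)$. The size-independent threshold of Corollary 1 requires different parts of the feeder to act differently.

### 5.3 Global stability needs more capacity than local stability

**Proposition 1.** *For every $\sigma<9/4$, that is, every share above $4/13$, there is an attack on a one-bus linearized feeder such that every constant set-point admits a persistent oscillation when the inverters are sampled with $\Delta/T$ large.*

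*Proof.* Choose units with $u=w-y$ and $a=2N$. Fix $\mu<1$ close to 1, and put

$$t_{2k}=\tfrac52\mu k,\qquad t_{2k+1}=t_{2k}+\tfrac\mu2,\qquad 0\le k<N.$$

Let $g$ rise from $l$ to $l+1$ within a small distance $\delta$ of $t_l$, and be constant elsewhere. For $k\le l$, define

$$I_{kl}=(t_l+k+\delta,\ t_k+l+1-\delta).$$

If $w\in I_{kl}$, then $y\le k$ implies $g(w-y)\ge l+1$, and $y\ge l+1$ implies $g(w-y)\le k$. Both implications survive a small relaxation of the condition on $y$. For $\Delta/T$ large, the solution of (5) from $y^0=0$ therefore alternates forever.

At $\mu=1$ and $\delta=0$, the intervals $I_{00},I_{01},I_{11},I_{02},I_{03},I_{13},I_{22}$ are

$$(0,1),\quad(\tfrac12,2),\quad(\tfrac32,\tfrac52),\quad(\tfrac52,3),\quad(3,4),\quad(4,\tfrac92),\quad(\tfrac92,\tfrac{11}2).$$

For $\mu<1$, each of the four touching pairs overlaps by at least $2(1-\mu)-2\delta$, which is positive for small $\delta$. The pattern repeats with period $2+5\mu/2$. The intervals thus cover a segment of length $(N-1)(2+5\mu/2)$. This exceeds $h=2N\sigma$ when $N$ is large and $\mu$ is close to 1. Translate $g$ so that the segment contains $[0,h]$. ∎

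## 6 Discussion

On a linearized radial feeder with a uniform attacked share, the threshold for restoring delay-independent local stability is two units of healthy range per attacked unit. When $\chi=1$, more than three units give global stability and a model-free local policy. Neither number depends on the steepness of the tampered curves. For AC power flow with positive sensitivities, the local guarantee is unchanged, and the global guarantee holds with the corresponding $\chi$.

Three questions remain open:

- The cover ratio is proved exact only for a uniform share and for a single attacked bus. For other placements it gives a sufficient condition.
- For $\chi=1$, the best universal share for global stabilization by constant set-points lies between $1/4$ and $4/13$. Its value is not determined.
- Between the global and local thresholds, the construction in Theorem 1 uses the network model and the tampered curves. No model-free policy is given for that range.

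The model also has limits. The attacker does not change its curves in response to the defense. Voltage limits are not enforced, except through the choice of the healthy ranges. The bound on the search time of the local policy is exponential in the number of independently acting channels. Unbalanced feeders can have negative cross-phase sensitivities, and then fall outside A3.
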